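# Random Projections with Half the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski showed that the best random projection from $\mathbb R^m$ to $\mathbb R^n$ distorts squared distances with variance about $2(1/n-1/m)$. This paper asks how much of that variance is the price of not seeing the data. For any set of up to $n^{2-o(1)}$ points, we give an unbiased linear sampler with half the variance on every pair. This is asymptotically optimal, even among biased and nonlinear maps. The exponent $2$ is sharp: well above $n^2$ points, linear samplers gain nothing to first order in the worst case, and nonlinear samplers cannot halve the variance either. The main tool is a geometric fact: for any $N$ points, the tensor squares of all pair directions have nearly half of their mass, or more, in one subspace of dimension $N^{1+o(1)}$.

## 1 Introduction

### 1.1 Background

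A Johnson–Lindenstrauss embedding [12] is a random map $f$ into $\mathbb R^n$ under which the distortion
$$E(x,y)=\frac{\|f(x)-f(y)\|^2}{\|x-y\|^2}-1$$
is small for distinct points $x,y\in\mathbb R^m$. Skorski [16] determined the best accuracy of a random linear map that must serve all inputs. The minimal variance of an unbiased map and the minimal mean-squared error (MSE) are, respectively,
$$\frac{2(m-n)}{n(m+2)}\qquad\text{and}\qquad\frac{2(m-n)}{m(n+2)}.\tag{1}$$
Both are attained by a scaled random orthogonal projection. (The formulas of [16] concern squared lengths, as here.) As $n\to\infty$, both equal $(2+o(1))v$, where throughout
$$v=\frac1n-\frac1m .$$

Often the $N$ data points are known before the map is drawn, and only their pairwise distances matter. It is not clear that this helps, for two reasons.

- **Too many pairs.** A linear map into $\mathbb R^n$ can preserve about $n^2/2$ prescribed lengths exactly [5]. Once $N\gg n$, this is a vanishing fraction of the pairs.
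- **No common center.** Knowing the norms of the points reduces the variance for orthogonal pairs [14]. It does not help for two nearby points far from the origin, and a data set may have overlapping clusters at many scales.

We therefore ask:

> **By how much can a sampler that sees the data beat (1), and for how many points?**

### 1.2 Related Work

The bounds (1) and the sharp confidence threshold of Burr, Gao and Knoll [7] concern samplers that do not see the data. For maps that do, the optimal dimension for a given maximal distortion is known up to a constant factor, by Larsen and Nelson [13], Alon and Klartag [1], and Jain [11]. Bartal, Fandina and Neiman [4] and Bartal, Fandina and Larsen [3] give bounds of optimal order for moments of the distortion. These results do not determine the leading constant, which is the subject here.

The closest variance reduction is that of Li, Hastie and Church [14], who store the norms and use a nonlinear estimator. For unit vectors with inner product $\rho$, it estimates the squared distance with asymptotic relative variance $(1+\rho)^2/((1+\rho^2)n)$. This is $1/n$ at $\rho=0$ but tends to $2/n$ as $\rho\to1$. NuMax [10] fits a linear map to the pair directions by convex optimization.

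Our sampler lowers the rank while keeping selected quadratic forms fixed. This idea appears in Barvinok [5] and in Jain's matrix version [11] of the Lovett–Meka walk [15]. What is new is that nearly linearly many fixed forms halve the variance of all the others. The proof uses the idea of Arora, Barak and Steurer [2] of cutting a graph into pieces with few large eigenvalues.

### 1.3 Contribution

- **Half the variance for every data set** of up to $n^{2-o(1)}$ points. The sampler is linear, exactly unbiased, and runs in expected polynomial time.
- **Matching lower bounds.** No map does asymptotically better on the simplex, and the exponent $2$ cannot be raised.
- **A doubled exponent** in the Bernstein-type concentration bound.
- **A structure lemma** for finite Euclidean sets, with no dependence on the dimension or on the ratio of distances.

## 2 Results

Fix $1\le n<m$ and a finite set $X\subset\mathbb R^m$. A *sampler* is a distribution over maps $f:X\to\mathbb R^n$, which may depend on $X$. It is *linear* if $f(x)=Ax$, and *unbiased* if $\mathbf E[E(x,y)]=0$ for all distinct $x,y\in X$. Its *MSE* is $\max_{x\ne y}\mathbf E[E(x,y)^2]$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants.

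### 2.1 Sharp Lower Bounds

**Theorem 1 (Limits of data-dependent samplers).**

(a) On the $m+1$ vertices of a regular simplex, every sampler has MSE at least $(1-3/n)\,v$.

(b) For every $N\ge2$, there is a set of at most $N$ points on which every linear sampler has MSE at least
$$\Big(1-6\,(n^2/N)^{1/4}\Big)\frac{2(m-n)}{m(n+2)}.$$

(c) If $n\ge C$ and $m\ge Cn$, there is a set of at most $Cn^2$ points on which every sampler has MSE at least $(1+c)/n$.

### 2.2 Matching Construction

Symmetric matrices carry the Frobenius inner product, and $P_S$ denotes the orthogonal projection onto a subspace $S$ of them. The *pair tensor* of distinct points $x,y$ is the unit-norm matrix $(x-y)(x-y)^T/\|x-y\|^2$.

> **Algorithm 1 (Half-variance transform).**
>
> *Input:* a finite set $X\subset\mathbb R^m$ and a dimension $2\le n<m$.
>
> Set $A\leftarrow I_m$ and $L\leftarrow\lfloor n^2/\ln n\rfloor$. For $k=m,m-1,\dots,n+1$:
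>
> 1. Choose $L$ pair tensors of $AX\subset\mathbb R^k$ greedily, each as far as possible from the span of the previous ones. Stop early if all are spanned. Let $S$ be the span of the chosen tensors and $I_k$.
> 2. Draw $g$ uniformly from the unit sphere of $\mathbb R^k$. Put $B=gg^T-P_S(gg^T)$ and $\lambda=\lambda_{\max}(B)$. Accept with probability $\lambda$, and otherwise repeat this step.
> 3. Write $I_k-B/\lambda=T^TT$ with $T$ of shape $(k-1)\times k$, and set $A\leftarrow TA$.
>
> *Output:* the $n\times m$ matrix $A$.

With $L=0$, the matrix in step 3 is $\frac k{k-1}(I_k-gg^T)$, and one recovers the best-variance sampler of [16]. For large $n$, step 2 accepts with probability $1-o(1)$. The algorithm therefore uses an expected polynomial number of real arithmetic operations and eigendecompositions.

Put
$$N_*(n)=\big\lfloor n^2\exp\big(-(\ln n)^{2/3}\big)\big\rfloor=n^{2-o(1)}.$$

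**Theorem 2 (Half the variance).** Let $n\ge C$ and $|X|\le N_*(n)$. For all distinct $x,y\in X$, the output of Algorithm 1 satisfies
$$\mathbf E[E(x,y)]=0,\qquad \mathbf{Var}[E(x,y)]\le\Big(1+\frac C{\ln n}\Big)\Big(\frac1n-\frac1m\Big).$$

**Corollary 1 (Bernstein-type concentration).** Under the same assumptions, for $0<\epsilon\le(1-n/m)/\ln n$,
$$\Pr[\pm E(x,y)\ge\epsilon]\le2\exp\Big(-\Big(1-\frac C{\ln n}\Big)\frac{\epsilon^2}{2v}\Big).$$

The corresponding exponent for the random orthogonal projection is $\epsilon^2/(4v)$.

### 2.3 Comparison

Since $N$ points span at most $N-1$ affine dimensions, we may assume $n<m<N$. Theorems 1 and 2, together with (1), give the following optimal MSE for the worst $N$-point set as $n\to\infty$.

| Sampler | $N\le N_*(n)$ | $N/n^2\to\infty$ |
|---|---|---|
| Linear, independent of the data [16] | $(2+o(1))v$ | $(2+o(1))v$ |
| Linear, sees the data | $(1+o(1))v$ | $(2+o(1))v$ |
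| Arbitrary, sees the data | $(1+o(1))v$ | between $(1+c)v$ and $2v$, if $m\ge Cn$ |

The table is unchanged if unbiasedness is required. We do not determine the behavior between $N_*(n)$ and order $n^2$, or the constant in the last entry. The results are asymptotic, and the proof of Theorem 2 requires very large $n$.

### 2.4 Techniques

In one round of Algorithm 1, the variance of a pair is governed by the squared distance of its tensor from $S$. The main lemma bounds that distance.

**Lemma 1 (Half-spanning the pair tensors).** Let $N\ge C$. For any set of at most $N$ points in a Euclidean space, there is a subspace $S$ of symmetric matrices with
$$\dim S\le N\exp\big(C\sqrt{\ln N}\,\ln\ln N\big)$$
such that every pair tensor $z$ satisfies $\operatorname{dist}(z,S)^2\le\frac12+\frac C{\ln N}$.

For orthonormal points, the $N$ matrices $xx^T$ give squared distance exactly $1/2$. The proof covers the pairs of a general set by pieces that behave like this example once a few directions are projected out.

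The algorithm does not need to find this subspace, because the greedy choice is nearly as good. The next lemma is a version of the determinant argument of DeVore, Petrova and Wojtaszczyk [8].

**Lemma 2 (Greedy selection).** Suppose every vector in a finite set of unit vectors is within squared distance $\beta\ge1/2$ of a subspace of dimension at most $s$, where $1\le s<L$. After $L$ greedy choices, every vector is within squared distance $\beta\,(2eL/s)^{s/L}$ of the span of the chosen ones.

The lower bounds for nonlinear maps use a form of Welch's bound [17] with a remainder term.

**Lemma 3 (Rank bound with remainder).** Let $y,y'$ be independent copies of a finitely supported random vector in $\mathbb R^M$ with covariance $\frac\tau MI$, and put $w=\frac1n-\frac1M$. For a map $f$ into $\mathbb R^n$, let $D(y)=\|f(y)-\mathbf Ef\|^2-\|y-\mathbf Ey\|^2$. Then
$$\mathbf E\big(\|f(y)-f(y')\|^2-\|y-y'\|^2\big)^2\ge4\tau^2w(1-2w)+2\,\mathbf ED^2 .$$

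Finally, let $g$ be uniform on the unit sphere of $\mathbb R^k$. Its squared coordinates have the Dirichlet distribution used in [16], whose second moments give, for symmetric $R$,
$$\mathbf E(g^TRg)^2=\frac{2\|R\|_F^2+(\operatorname{tr}R)^2}{k(k+2)}.\tag{2}$$

The lemmas are proved in the appendix.

## 3 Proofs

### 3.1 Proof of Theorem 1

**The simplex.** Let $y,y'$ be independent uniform vertices of a regular simplex of circumradius $1$. Then $\mathbf E\|y-y'\|^4=4(m+1)/m$. Apply Lemma 3 with $M=m$ and $\tau=1$, and average over the sampler. The MSE is at least $\frac m{m+1}v(1-2v)$, which gives (a).

**Linear samplers on many points.** Let $\delta=(n^2/N)^{1/4}$. We may assume $\delta<1/6$. Work in $\mathbb R^k\subseteq\mathbb R^m$ with $k=\min(m,\lfloor n/\delta\rfloor)$, so that $1/n-1/k\ge(1-2\delta)v$.

For an $n\times k$ matrix $A$, put $R=A^TA-I$ and $t=\operatorname{tr}A^TA$. Then $\|R\|_F^2\ge t^2/n-2t+k$. Substituting in (2) and minimizing over $t$ recovers the bound of [16]:
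$$\mathbf E(\|Ag\|^2-1)^2\ge\frac{2n}{n+2}\Big(\frac1n-\frac1k\Big).\tag{3}$$

By Carathéodory's theorem, some finitely supported measure on the sphere has the same fourth moments as $g$. We sparsify it with the theorem of Batson, Spielman and Srivastava [6]: if $\sum_ia_ia_i^T=I_d$, there are weights $s_i\ge0$, at most $\lceil d/\delta^2\rceil$ of them nonzero, with
$$I\preceq\sum_is_ia_ia_i^T\preceq\kappa I,\qquad\kappa=\Big(\frac{1+\delta}{1-\delta}\Big)^2.$$
Apply this in the space of quadratic forms, of dimension $d=k(k+1)/2$. We obtain unit vectors $u_i$ and weights $w_i>0$ such that, for every symmetric $R$,
$$\mathbf E(g^TRg)^2\le\sum_iw_i(u_i^TRu_i)^2\le\kappa\,\mathbf E(g^TRg)^2 .$$
The set $\{0\}\cup\{u_i\}$ has at most $k^2/\delta^2\le N$ points. Taking $R=I$ gives $\sum w_i\le\kappa$. Taking $R=A^TA-I$ shows that some pair $(0,u_i)$ has mean-squared distortion at least $\kappa^{-1}$ times the right side of (3). Since $\kappa^{-1}\ge1-4\delta$, part (b) follows.

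**Arbitrary samplers on many points.** Let $\gamma>0$ be a small constant; implied constants below do not depend on it. Take $n\ge1/\gamma$ and $M=\lceil n/\gamma\rceil$. Let $\alpha,\beta$ be independent and uniform on $\{\pm e_1,\dots,\pm e_M\}$, and let $X$ consist of the $2M^2+1$ values of $\alpha+\beta$. Suppose some sampler has MSE at most $(1+\gamma)/n$.

Translate each sampled map so that $\mathbf E_{\alpha,\beta}f(\alpha+\beta)=0$. Put $F(\alpha)=\mathbf E_\beta f(\alpha+\beta)$ and
$$\begin{aligned}
D_0(\alpha,\beta)&=\|f(\alpha+\beta)\|^2-\|\alpha+\beta\|^2,\\
D_1(\alpha,\beta)&=\|f(\alpha+\beta)-F(\beta)\|^2-1,\\
D_2(\alpha,\beta)&=\|f(\alpha+\beta)-f(-\alpha+\beta)\|^2-4 .
\end{aligned}$$
Apply Lemma 3 to $y=\alpha+\beta$ in two ways:

- unconditionally, with $\tau=2$ and $\mathbf E\|y-y'\|^4=16+24/M$;
- conditionally on $\beta$, with $\tau=1$ and $\mathbf E\|y-y'\|^4=4+4/M$.

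Since $w\ge(1-\gamma)/n$, both remainders are $O(\gamma/n)$ on average over the sampler. The assumed MSE also bounds $D_2$ directly. By Markov's inequality we can fix one map $f$ with
$$\|D_0\|_2+\|D_1\|_2=O(\sqrt{\gamma/n}),\qquad\|D_2\|_2=O(n^{-1/2}),$$
where $L_p$ norms are taken over $(\alpha,\beta)$.

Let $R=f(\alpha+\beta)-F(\alpha)-F(\beta)$ and $K=\langle F(\alpha),F(\beta)\rangle-\langle\alpha,\beta\rangle$. Expanding squares gives
$$0\le\|R\|^2=D_1(\alpha,\beta)+D_1(\beta,\alpha)-D_0+2K .$$
Write $K_-$ for the negative part of $K$. Because $\mathbf EK=0$, we obtain
$$\mathbf E\|R\|^2+\|K_-\|_2+\|K\|_1=O(\sqrt{\gamma/n}).\tag{4}$$

Split $F=F_o+F_e$ into its odd and even parts. The function $R$ has mean zero in each variable, so
$$2\,\mathbf E\|F\|^2\le2+\mathbf ED_0,\qquad 4+\mathbf E_\beta D_2=4\|F_o(\alpha)\|^2+\mathbf E_\beta\|R(\alpha,\beta)-R(-\alpha,\beta)\|^2 .$$
Hence $\mathbf E\big|\|F_o\|^2-1\big|$ and $\mathbf E\|F_e\|^2=\mathbf E\|F\|^2-\mathbf E\|F_o\|^2$ are both $O(n^{-1/2})$. There is thus a set $G$ of probability at least $1/2$ on which $\|F_o\|^2\ge1/2$ and $\|F_e\|^2=O(n^{-1/2})$.

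Put $K_e=\langle F_e(\alpha),F_e(\beta)\rangle$ and $K_o=\langle F_o(\alpha),F_o(\beta)\rangle-\langle\alpha,\beta\rangle$. Then
$$K_e\pm K_o=\tfrac12\big(K(\alpha,\pm\beta)+K(-\alpha,\mp\beta)\big).$$
It follows that $\|K_e\|_1\le\|K\|_1$ and $|K_o|\le K_e+\frac12\sum K_-(\pm\alpha,\pm\beta)$, where the sum is over the four sign choices. On $G\times G$ we have $|K_e|=O(n^{-1/2})$, so (4) yields
$$\|K_o1_{G\times G}\|_2=O(\gamma^{1/4}n^{-1/2}).$$
On the other hand, $\mathbf E[1_GF_oF_o^T]$ is an $n\times n$ matrix of trace at least $1/4$. Therefore
$$\|K_o1_{G\times G}\|_2\ge\big\|\mathbf E[1_GF_oF_o^T]\big\|_F-M^{-1/2}\ge\big(\tfrac14-\sqrt\gamma\big)n^{-1/2}.$$
For small $\gamma$ the last two bounds contradict each other, which proves (c). ∎

### 3.2 Proof of Theorem 2

Put $\eta=1/\ln n$. Consider round $k$, conditioned on all earlier rounds.

**The subspace.** Apply Lemma 1 to the current set $AX$ with $N=N_*(n)$. For large $n$ it gives a subspace of dimension at most $\eta^2L$. By Lemma 2, the space $S$ of step 1 satisfies
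$$\operatorname{dist}(z,S)^2\le\tfrac12+O(\eta)\tag{5}$$
for every current pair tensor $z$.

**The eigenvalue.** Let $\mathbf E$ refer to a uniform $g$ and $\mathbf E'$ to the accepted one. Since $B$ is an orthogonal projection of $gg^T$,
$$\|B\|_F^2=g^TBg\le\lambda\le\|B\|_F\le1.\tag{6}$$
Thus $\lambda$ is a valid probability, and the accepted $g$ has density $\lambda/\mathbf E\lambda$. When $\lambda>0$, the matrix $I-B/\lambda$ is positive semidefinite and singular, so step 3 is well defined.

The space $S$ has an orthonormal basis consisting of $I/\sqrt k$ and at most $L$ traceless matrices. By (2), the function $\varphi(g)=\|P_S(gg^T)\|_F$ satisfies
$$\mathbf E\varphi^2\le\frac1k+\frac{2L}{k^2}\le3\eta .$$
It is $2$-Lipschitz, so Lévy's concentration inequality gives $\Pr[\varphi>3\sqrt\eta]\le2e^{-c\eta k}$. By (6), $\lambda\ge1-\varphi^2$. Hence
$$\Pr[\lambda<1-9\eta]\le2e^{-c\eta k},\qquad\mathbf E\lambda\ge1-10\eta.\tag{7}$$

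**One round.** Let $u$ be the current unit direction of the pair. Put $R=uu^T-P_S(uu^T)$ and $Y=u^TBu=g^TRg$. The round multiplies the squared distance by $1+h_k$, where $h_k=-Y/\lambda$. (If the two points already coincide, put $h_k=0$.)

The matrix $R$ is traceless because $I\in S$. By (2) and (5),
$$\mathbf EY=0,\qquad\mathbf EY^2\le\frac{1+O(\eta)}{k^2}.\tag{8}$$
By (6), $Y^2\le\lambda$, so $Y=0$ whenever $\lambda=0$. The density cancels the denominator of $h_k$, which gives $\mathbf E'h_k=-\mathbf EY/\mathbf E\lambda=0$. Using $Y^2\le\lambda$ on the rare event in (7), we also get
$$\mathbf E'h_k^2\le\frac1{1-10\eta}\Big(\frac{\mathbf EY^2}{1-9\eta}+2e^{-c\eta k}\Big)\le\frac{1+O(\eta)}{k^2}.$$
The exponential term is absorbed because $\eta k\ge k/\ln k$.

**All rounds.** We have $1+E(x,y)=\prod_{k=n+1}^m(1+h_k)$ and $\sum_{k=n+1}^mk^{-2}\le v$. Taking conditional expectations round by round, the product has mean $1$ and second moment at most $\exp((1+O(\eta))v)$. Since $v\le1/n$, its variance is at most $(1+O(\eta))v$. ∎

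### 3.3 Proof of Corollary 1

We keep the notation above. Write a standard Gaussian vector in $\mathbb R^k$ as $G=\|G\|g$, with independent factors. Then $G^TRG=\|G\|^2Y$. Since $R$ is traceless and $\|R\|_F\le1$, Gaussian hypercontractivity gives $\|G^TRG\|_p\le2p$ for $p\ge2$. Hence $\|Y\|_p\le2p/k$. Markov's inequality and the exponential series now give
$$\Pr[|Y|>1/4]\le e^{-ck},\qquad \mathbf E[Y^2e^{a|Y|}]\le\mathbf EY^2+O(a/k^3)\quad(0\le a\le ck).\tag{9}$$

Call a round *good* if $\lambda\ge1-9\eta$ and $|Y|\le1/4$. Then $|h_k|\le1/2$. By (7) and (9), a round is bad with conditional probability $O(e^{-c\eta k})$. Moreover
$$|\mathbf E'[h_k1_{\rm good}]|=|\mathbf E[Y1_{\rm bad}]|/\mathbf E\lambda=O(e^{-c\eta k}).$$
For $|h|\le1/2$, Taylor's formula gives
$$(1+h)^s\le1+sh+\tfrac12(s^2+|s|)\,h^2e^{2(|s|+2)|h|}.$$
Combining this with (7)–(9), for $|s|\le\eta n$ we get
$$\mathbf E'[(1+h_k)^s1_{\rm good}]\le1+(1+O(\eta))\frac{s^2+|s|}{2k^2}.$$
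Multiply over the rounds and apply Markov's inequality with $s=\pm\epsilon/v$. This choice is allowed because $\epsilon\le\eta nv\le\eta$. The result is
$$\Pr[\pm E(x,y)\ge\epsilon]\le\exp\Big(-(1-O(\eta))\frac{\epsilon^2}{2v}+\epsilon\Big)+e^{-c\eta n}.$$
Since $\epsilon^2/v\le\eta^2n$, the last term and the factor $e^\epsilon$ are absorbed by the factor $2$ in the statement. ∎

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Put
$$\eta=\frac1{\ln N},\qquad\theta=\frac{\ln\ln N}{\sqrt{\ln N}},\qquad t=\Big\lceil\frac{\ln\ln(3N)}{2\theta}\Big\rceil,\qquad d=\big\lceil(128/\eta)^{2t}\big\rceil .$$
We write $\Lambda$ for any factor bounded by $\exp(O(\sqrt{\ln N}\ln\ln N))$. Both $d$ and $N^\theta$ are such factors. A subspace *covers* a pair if the pair tensor is within squared distance $\frac12+3\eta$ of it.

**Claim.** Consider a graph on $N'\le N$ points whose edge lengths lie in $[1,4]$. Some subspace of dimension at most $\Lambda N'$ covers all its edges.

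Steps 1–5 prove the claim, and Step 6 deduces the lemma. In Steps 1–4, assume that the graph has $\ell>N'$ edges.

**Step 1: a hypercontractive walk.** Let $D=\lceil\ell/N'\rceil\le2\ell/N'$. Split each vertex into copies of degree at most $D$, placed at the same point. This needs at most $N'+2\ell/D\le3N'$ vertices. Let $W$ be the adjacency matrix of the new graph.

Put $q=2/(1+\theta)$. Let $p\ge0$ maximize $p^TWp$ subject to $\sum_xp_x^q=1$, and call the maximum $\mu$. The constant vector shows that
$$\mu\ge\frac{2\ell}{(3N')^{1+\theta}}\ge\frac D{3(3N)^\theta}.\tag{10}$$
On the support of $p$, the Lagrange condition reads $(Wp)_x=\mu p_x^{q-1}$. Hence
$$\nu_{xy}=p_xW_{xy}p_y/\mu$$
is a symmetric probability distribution on ordered edges, with marginals $\pi_x=p_x^q$. Let $P$ be the reversible Markov operator with transition probabilities $\nu_{xy}/\pi_x$. In Steps 1 and 2, norms and inner products of functions are taken with respect to $\pi$.

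By maximality of $p$, every function $a\ge0$ satisfies
$$\langle a,Pa\rangle=(pa)^TW(pa)/\mu\le\|a\|_q^2 .$$
For $a,b\ge0$ of unit $L_q$ norm, this gives $2\langle a,Pb\rangle\le\|a+b\|_q^2\le4$. So $P$ has norm at most $2$ from $L_q$ to its dual $L_{\kappa q}$, where $\kappa=\frac{1+\theta}{1-\theta}\ge e^{2\theta}$. For $r\ge q$, Jensen's inequality gives $|Pa|^{r/q}\le P(|a|^{r/q})$. Therefore
$$\|Pa\|_{\kappa r}\le2\|a\|_r\qquad(r\ge q).\tag{11}$$

**Step 2: few large eigenvalues.** Put $r=2\kappa^t\ge2\ln(3N)$. Iterating (11) gives $\|P^ta\|_r\le2^t\|a\|_2$, and hence
$$|P^ta(x)|\le2^t\pi_x^{-1/r}\|a\|_2 .$$
Let $\phi_i$ be an orthonormal eigenbasis of $P$, with eigenvalues $\rho_i$. Maximizing the last bound over $a$ gives $\sum_i\rho_i^{2t}\phi_i(x)^2\le4^t\pi_x^{-2/r}$. Averaging over $\pi$, we obtain
$$\sum_i\rho_i^{2t}\le4^t\sum_x\pi_x^{1-2/r}\le4^t(3N)^{2/r}\le4^{2t}.\tag{12}$$
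In particular, at most $8^{2t}$ eigenvalues exceed $1/2$.

**Step 3: projecting out a few directions.** Expand the position of a vertex as $x=\sum_i\phi_i(x)w_i$, with vector coefficients $w_i$. Let $H_1$ be the span of the $w_i$ with $\rho_i>1/2$, and let $Q_1$ project onto $H_1^\perp$. Then
$$\mathbf E_\pi\|Q_1x\|^2\le\sum_{\rho_i\le1/2}\|w_i\|^2\le2\sum_i(1-\rho_i)\|w_i\|^2=\mathbf E_\nu\|x-y\|^2\le16 .$$
Enlarge $H_1$ to $H$ by adding the top $d$ eigenvectors of $\mathbf E_\pi(Q_1x)(Q_1x)^T$, or its whole range if the rank is smaller. Then $\dim H\le\Lambda$. Let $Q$ project onto $H^\perp$. The matrix $\Sigma=\mathbf E_\pi(Qx)(Qx)^T$ has trace at most $16$ and operator norm at most $16/d$.

Define symmetric matrices
$$\Gamma_{xy}=\sqrt{\pi_x\pi_y}\,\langle Qx,Qy\rangle,\qquad\tilde P_{xy}=\operatorname{sign}(\Gamma_{xy})\frac{\nu_{xy}}{\sqrt{\pi_x\pi_y}} .$$
The nonzero eigenvalues of $\Gamma$ are those of $\Sigma$. Expanding the trace over closed walks shows that $\operatorname{tr}\tilde P^{2t}\le\operatorname{tr}P^{2t}$. By (12) and Hölder's inequality for Schatten norms,
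$$\mathbf E_\nu|\langle Qx,Qy\rangle|=\operatorname{tr}(\tilde P\Gamma)\le4\,(\operatorname{tr}\Sigma)^{1-\frac1{2t}}\,\|\Sigma\|^{\frac1{2t}}\le64\,d^{-\frac1{2t}}\le\frac\eta2 .$$
Call an edge *good* if $|\langle Qx,Qy\rangle|\le\eta$. Good edges have $\nu$-mass at least $1/2$.

**Step 4: covering many edges cheaply.** Since $q\le2$, we have $\sum_xp_x^2\le1$. Sum over ordered good edges and use Cauchy–Schwarz with the degree bound:
$$\frac\mu2\le\sum_{\rm good}p_xp_y\le\Big(\sum_{\rm good}\min(p_x,p_y)^2\Big)^{1/2}(2D)^{1/2}.$$
For $\tau>0$ let $U_\tau=\{x:p_x^2>\tau\}$. The number of ordered good edges inside $U_\tau$ integrates over $\tau$ to $\sum_{\rm good}\min(p_x,p_y)^2\ge\mu^2/(8D)$. The size $|U_\tau|$ integrates to at most $1$. So some nonempty $U=U_\tau$ contains at least
$$\frac{\mu^2}{16D}|U|\ge\frac{D\,|U|}{144(3N)^{2\theta}}\tag{13}$$
good edges, where we used (10).

Let $S_U$ be the sum, over $x\in U$, of the spaces of symmetric matrices supported on $H+\mathbb Rx$. Its dimension is at most $(\dim H+1)^2|U|$.

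This space covers each good edge $xy$ inside $U$. Indeed, put $a=Qx$ and $b=Qy$, so that $x-y\in a-b+H$. Modulo $S_U$, the matrix $(x-y)(x-y)^T$ equals $-(ab^T+ba^T)$. Since $\|x-y\|\ge1$,
$$\|a\|^2+\|b\|^2=\|a-b\|^2+2\langle a,b\rangle\le(1+2\eta)\|x-y\|^2 .$$
Consequently
$$\|ab^T+ba^T\|_F^2=2\|a\|^2\|b\|^2+2\langle a,b\rangle^2\le\big(\tfrac12+3\eta\big)\|x-y\|^4 .$$
By (13) and $D\ge\ell/N'$, we have covered some number $j\ge1$ of edges using at most $\Lambda N'j/\ell$ dimensions.

**Step 5: covering all edges.** Delete the covered edges and repeat Steps 1–4 on the remaining graph, with its original $N'$ vertices. Since
$$\frac j\ell\le\frac1\ell+\frac1{\ell-1}+\dots+\frac1{\ell-j+1},$$
the dimensions used add up to at most $\Lambda N'(1+2\ln N)$. When at most $N'$ edges remain, add their tensors directly. This proves the claim. Pair tensors are scale invariant, so the claim holds whenever the edge lengths are within a factor $4$ of each other.

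**Step 6: all scales.** We use the connected-component reduction familiar from nearest-neighbor search [9]. For $j\in\mathbb Z$, join the points at distance at most $2^j$. Let $\mathcal P_j$ be the partition into connected components, and let $c_j$ be their number. Put $h=\lceil\log_2(4N/\eta)\rceil$. Every part of $\mathcal P_{j-h}$ has diameter at most $\eta2^j/4$. Choose a representative in each part.

Suppose $2^{j-1}<\|x-y\|\le2^j$. Then $x$ and $y$ lie in different parts of $\mathcal P_{j-h}$ and in the same part of $\mathcal P_j$. Their representatives $x',y'$ satisfy
$$\|(x-y)-(x'-y')\|\le\eta\|x-y\|.$$
The tensors of the two pairs therefore differ by $O(\eta)$ in Frobenius norm.

Let $G_j$ be the graph formed by these edges $x'y'$. Its edge lengths are within a factor $4$ of each other. Each of its vertices represents a part of $\mathcal P_{j-h}$ that merges with another part in $\mathcal P_j$. So $G_j$ has at most $2(c_{j-h}-c_j)$ vertices, and these numbers sum over $j$ to at most $2hN$.

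Apply the claim to each $G_j$ and add the resulting subspaces. The sum has dimension at most $\Lambda N$, and every pair tensor is within squared distance $\frac12+O(\eta)$ of it. ∎

### A.2 Proof of Lemma 2

Let $\rho$ be the largest squared distance remaining after $L$ choices. We may assume $\rho>0$. Each chosen vector had squared distance at least $\rho$ from the span of its predecessors. So the Gram matrix of the chosen vectors has determinant at least $\rho^L$.

This Gram matrix has trace $L$. It is the sum of two positive semidefinite matrices, one of rank at most $s$ and one of trace at most $\beta L$. Its $L-s$ smallest eigenvalues therefore sum to at most $\beta L$. Applying the AM–GM inequality to these and to the $s$ largest separately,
$$\rho^L\le\Big(\frac Ls\Big)^s\Big(\frac{\beta L}{L-s}\Big)^{L-s}\le\beta^L\Big(\frac{2eL}s\Big)^s .\qquad∎$$

### A.3 Proof of Lemma 3

Translate so that $\mathbf Ey=0$ and $\mathbf Ef=0$. Put $K=\langle f(y),f(y')\rangle-\langle y,y'\rangle$ and $d=\mathbf ED$. The error in the squared distance is $D(y)+D(y')-2K$, and $K$ has mean zero in each variable. So the left side of the lemma equals
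$$4\,\mathbf EK^2+2\,\mathbf ED^2+2d^2 .$$
By independence,
$$\mathbf EK^2=\|\mathbf Eff^T\|_F^2-2\|\mathbf Efy^T\|_F^2+\frac{\tau^2}M .$$
The $n\times n$ matrix $\mathbf Eff^T$ has trace $\tau+d$, so the first term is at least $(\tau+d)^2/n$. Bessel's inequality gives $\|\mathbf Efy^T\|_F^2\le\tau(\tau+d)/M$. Hence $\mathbf EK^2\ge\tau^2w+2\tau dw$. The lemma follows because $8\tau dw+2d^2\ge-8\tau^2w^2$. ∎
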